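# LOCAL CRITERIA FOR POSITIVE, MONOTONE AND CONVEX SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wright and Wegman showed that the smoothest isotone function through finitely many intervals exists and is a spline, provided there is a strictly isotone competitor. We consider positive, monotone, piecewise monotone and convex fits, with roughness measured by a derivative of any order $m\ge2$ above that of the constraint. We replace the proviso by a necessary and sufficient condition, valid also for infinite data sets, and determine the least roughness up to a factor depending only on $m$. For exact data the condition is built from problems on $m+1$ consecutive points (five for the convex quintic), and this number is best possible. For interval data the same expression is minimized over the ordinates. We also show that the roughness of the spline is controlled locally, with geometrically decaying weights, for every design. No such criterion holds for sign constraints on the third or higher derivatives.

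*Key words and phrases.* Isotonic spline, convex spline, Favard's theorem, finiteness principle, exponential decay.

## 1. Introduction.

A curve fitted to data is often required to be both smooth and of a given shape. Wright and Wegman (1980) combined the two requirements by minimizing $\int_0^1(f^{(m)})^2$ subject to a shape constraint $Ff\ge0$ and finitely many bounds $\alpha_i\le f(t_i)\le\beta_i$. Their main result, Theorem 4.1 of that paper, assumes that some smooth $g$ meets the bounds and has $Fg>0$ everywhere. It concludes that a solution exists and is a spline of degree $2m-1$ with countably many knots.

The assumption is itself an infinite-dimensional existence problem, and the conclusion does not say how rough the solution is, or where. For ordinary interpolating splines these matters are classical. The least roughness can be read from the data $m+1$ points at a time, and the influence of one observation decays geometrically. A shape constraint changes the situation. It can increase the least roughness by an arbitrarily large factor, and the usual way of patching local interpolants destroys monotonicity and convexity.

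In this paper we show that the local theory survives for sign constraints on $f$ or $f'$, and for convexity or concavity, whenever $m\ge2$ exceeds the order of the constraint. Theorem 4.1 below is an existence and characterization theorem with a necessary and sufficient hypothesis, an arbitrary data set and a two-sided estimate of the minimum. Theorem 4.3 localizes the estimate. For constraints on $f$ or $f'$ it also shows that the spline depends exponentially weakly on distant ordinates. All constants depend only on $m$. Section 6 shows that neither the number of points nor the range of derivatives can be improved.

## 2. Isotonic splines and local problems.

Fix integers $m\ge2$ and $0\le r<m$, and let $1<p\le\infty$. The spline case is $p=2$. Put
$$k=m-r,\qquad \kappa=k+1-1/p.$$
For a compact interval $I$, of length $|I|$, let $W(I)$ be the set of $f\in C^{m-1}(I)$ for which $f^{(m-1)}$ is absolutely continuous and the *roughness*
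$$[f]_I=\|f^{(m)}\|_{L_p(I)}$$
is finite. We omit $I$ when it is $[0,1]$. The letters $C,c$ denote positive constants depending only on $m$, unless other dependence is stated. We write $a\asymp b$ for $cb\le a\le Cb$.

Let $Ff=\sigma D^rf$, where $\sigma$ is a step function with values $\pm1$ and finitely many jumps. We call $f\in W(I)$ *isotone* if $Ff\ge0$ on $I$.

DEFINITION 2.1. The operator $F$ is *elementary* if $r\le1$, or if $r=2$ and $\sigma$ is constant. For such $F$ put
$$K=m+1\quad(r\le1),\qquad K=\max(m+1,5)\quad(r=2),\qquad L=K-1.$$

The elementary operators include those for positive, monotone, convex and unimodal functions, which are Examples 2.1–2.4 of Wright and Wegman. Given any set $E\subset[0,1]$ and real functions $\alpha\le\beta$ on $E$, our problem is:
$$\text{Minimize }[f]\text{ subject to}\quad\text{(a) } f\text{ is isotone on }[0,1],\quad\text{(b) }\alpha\le f\le\beta\text{ on }E.\tag{2.1}$$

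We shall use one standard fact. A family of functions with bounded roughness, and bounded at $m$ fixed points, is relatively compact in $C^{m-1}$. Passing to a limit preserves the constraints and does not increase roughness. Thus each minimum below is attained whenever there is a competitor. Otherwise we give it the value $\infty$.

Let $t_1<\dots<t_n$ be nodes in $[0,1]$, with $n\ge K$, and let $y_1,\dots,y_n$ be ordinates. To allow for the two end intervals, put $\tau_i=t_i$ for $1<i<n$, $\tau_i=0$ for $i\le1$ and $\tau_i=1$ for $i\ge n$.

DEFINITION 2.2. For $1\le i$ and $i+L\le j\le n$, let $\rho(i,j)$ be the least roughness of an isotone $f$ on $[\tau_i,\tau_j]$ with $f(t_l)=y_l$ for $i\le l\le j$. Put
$$\rho(y)=\rho(1,n),\qquad \rho_i=\rho(i,i+L),\qquad R(y)=\|(\rho_1,\dots,\rho_{n-L})\|_{\ell_p}.$$

Each $\rho_i$ involves only a window of $K$ consecutive observations. Our basic estimate is $\rho(y)\asymp R(y)$.

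We mention the closest earlier work. Without a shape constraint the estimate goes back to Whitney (1934), Favard (1940) and de Boor (1975); see Shvartsman (2021) for arbitrary closed sets. The device of changing interpolants inside a longest gap comes from Favard and de Boor, and it handles $r=0$ with little change. Fefferman, Israel and Luli (2017) proved a finiteness principle for nonnegative functions in any dimension, with $p=\infty$.

For constraints on a derivative, the comparable results known to us concern second-order smoothness. Jiang and Luli (2026) treat monotone interpolation in $C^{1,1}$ and $C^2$. Drake (2024) shows that five points are necessary and sufficient for convex $C^{1,1}$ interpolation on the line. The main contribution here is the monotone and convex case for all $m>r$ and all $p>1$.

Existence and multiplier characterizations for finite data were developed further by Utreras (1985), Micchelli and Utreras (1988) and Elfving and Andersson (1988). Blending of local approximants is a standard method in shape-preserving approximation; see DeVore (1977) and Beatson (1982). Our blends must also retain the interpolation conditions. Geometric decay for ordinary splines is treated by Demko (1977). Our proof of decay uses the hole-filling device of Widman (1971).

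## 3. Joining two isotone functions.

The local theory rests on the following result.

THEOREM 3.1. *Let $F$ be elementary, $x_1<\dots<x_L$ and $X=[x_1,x_L]$. Let $f_1,f_2$ be isotone on $X$ and agree at every $x_j$. Then there is an isotone $f$ on $X$ which agrees with them at every $x_j$, equals $f_1$ near $x_1$ and $f_2$ near $x_L$, and satisfies*
$$[f]_X\le C([f_1]_X+[f_2]_X).$$
*If $r\le1$, we may also require that $D^rf$ lie everywhere between $D^rf_1$ and $D^rf_2$, and that $[f-f_2]_X\le C[f_1-f_2]_X$.*

We first record three inequalities. If $V\in W(X)$ has at least $m$ zeros, Rolle's theorem and Hölder's inequality give
$$\max_X|V^{(j)}|\le|X|^{m-j-1/p}[V]_X,\qquad j<m.\tag{3.1}$$

Next let $U$ be an interval of length $\ell$, and let $\omega(v)$ be the supremum of $|\int_{U'}v|$ over its subintervals $U'$. Then
$$\max_U|v^{(j)}|\le C\big(\ell^{-1-j}\omega(v)+\ell^{\kappa-1-j}\|v^{(k)}\|_{L_p(U)}\big),\qquad j<k.\tag{3.2}$$
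To see this, rescale to $\ell=1$, subtract a Taylor polynomial of degree less than $k$, and note that $\omega$ is a norm on such polynomials.

Finally, let $\chi$ be smooth, with $0\le\chi\le1$ and $|\chi^{(j)}|\le C\ell^{-j}$ for $j\le k$. Suppose the support of $\chi'$ has measure at most $C\ell$, and that $|v^{(j)}|\le C\ell^{\kappa-1-j}$ there for $j<k$. Since $\kappa-1-k+1/p=0$, Leibniz's rule gives
$$\|(\chi v)^{(k)}\|_p\le\|v^{(k)}\|_p+C.\tag{3.3}$$

LEMMA 3.2. *Let $r=1$. Suppose $V\in W([0,1])$, $V(0)=V(1)=0$, $\max|V|\le1$ and $[V]\le1$. Then there is a smooth $\chi:[0,1]\to[0,1]$, equal to $1$ near $0$ and to $0$ near $1$, such that*
$$\int_0^1\chi V'=0,\qquad\|(\chi V')^{(k)}\|_p\le C.$$

PROOF. We may assume $V\not\equiv0$. Define $\ell\in(0,1]$ by $\ell^\kappa=\max|V|$. Changing the sign of $V$ if necessary, choose $z$ with $V(z)=\ell^\kappa$. Put $v=V'$. Applying (3.2) on intervals of length $\ell$ gives
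$$|v^{(j)}|\le C_0\ell^{\kappa-1-j}\quad\text{on }[0,1],\qquad j<k.$$
Let $\eta=\ell/(8C_0)$. The integral of $|v|$ over an interval of length $\eta$ is at most $\ell^\kappa/8$. In particular $z\ge8\eta$ and $1-z\ge8\eta$.

Choose smooth functions with values in $[0,1]$, and $j$th derivatives bounded by $C\ell^{-j}$, as follows:

- $\chi_0$ is supported in $[0,\eta]$ and equals $1$ near $0$;
- $\chi_1$ is supported in $[\eta,z]$ and equals $1$ on $[2\eta,z-\eta]$;
- $\chi_2$ is supported in $[z,1-\eta]$ and equals $1$ on $[z+\eta,1-2\eta]$.

Then
$$\Big|\int\chi_0v\Big|\le\tfrac18\ell^\kappa,\qquad\int\chi_1v\ge\tfrac58\ell^\kappa,\qquad\int\chi_2v\le-\tfrac58\ell^\kappa.$$
Hence $\chi=\chi_0+\lambda_1\chi_1+\lambda_2\chi_2$ has $\int\chi v=0$ for suitable $\lambda_1,\lambda_2\in[0,1]$. The three supports do not overlap, so $0\le\chi\le1$. The support of $\chi'$ lies in five intervals of length $\eta$, and (3.3) applies. □

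For convexity two moments must be preserved. For a function $u$ on $G=[a,b]$ put
$$A_G(u)=\int_G\frac{b-t}{b-a}\,u(t)\,dt,\qquad B_G(u)=\int_G\frac{t-a}{b-a}\,u(t)\,dt.$$
We omit $G$ when it is $[0,1]$.

LEMMA 3.3. *Let $\Lambda\ge1$. Let $u_-,u_0,u_+$ be nonnegative functions on $[0,1]$ whose $k$th derivatives have $L_p$ norm at most $1$. Suppose $\max|u_\pm-u_0|\le1$ and*
$$\Lambda^{-1}A(u_0)\le A(u_-)\le\Lambda A(u_0),\qquad\Lambda^{-1}B(u_0)\le B(u_+)\le\Lambda B(u_0).$$
*Then there is $u\ge0$, equal to $u_-$ near $0$ and to $u_+$ near $1$, with*
$$A(u)=A(u_-),\qquad B(u)=B(u_+),\qquad\|u^{(k)}\|_p\le C.$$
*Here and in the proof, constants may depend on $\Lambda$.*

PROOF. Write $a=A(u_-)$, $b=B(u_+)$ and $H=\max u_0$.

Suppose first that $H$ is large. The function $u_0$ is within $1$ of a polynomial of degree less than $k$. By Markov's inequality, $u_0\ge H/2$ on an interval $U$ of fixed positive length. Take a fixed smooth $\chi$ decreasing from $1$ near $0$ to $0$ near $1$, and put $\tilde u=\chi u_-+(1-\chi)u_+$. By (3.2) applied to $u_--u_+$, we have $\|\tilde u^{(k)}\|_p\le C$. Also $\tilde u\ge\max(0,u_0-1)$, and the two moments of $\tilde u$ differ from $a,b$ by at most $1$.

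We correct these moments by adding a smooth function supported in the interior of $U$, with $C^k$ norm bounded independently of $H$. The sum is nonnegative once $H$ exceeds a constant $H_0$. This settles the case $H>H_0$.

Now let $H\le H_0$. If $u_0\equiv0$, then $u_\pm\equiv0$ and we take $u=0$. Otherwise $a,b>0$. Let $w$ be any of the three given functions, and put
$$\ell=\tfrac12\big(A(w)/(H_0+1)\big)^{1/\kappa}\le\tfrac12.$$
Since $\int_0^{1/2}w\le2A(w)$, (3.2) yields
$$|w^{(j)}|\le C\ell^{\kappa-1-j}\quad\text{on }[0,\tfrac12],\qquad j<k.\tag{3.4}$$
In particular $w\le CA(w)/\ell$ there. For small $c$ it follows that $\int_{c\ell}^1w\ge A(w)/2$, and therefore $B(w)\ge cA(w)^{1+1/\kappa}$. Apply this inequality and its mirror image to $u_0$. The hypothesis then gives
$$b\ge c\,a^{1+1/\kappa},\qquad a\ge c\,b^{1+1/\kappa}.\tag{3.5}$$

Next take $w=u_-$. Let $\chi_-$ be a rescaled fixed cutoff, equal to $1$ near $0$ and supported in $[0,\varepsilon\ell]$, where $0<\varepsilon<1$. By (3.4) and (3.5),
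$$A(\chi_-u_-)\le C\varepsilon a,\qquad B(\chi_-u_-)\le C\varepsilon a\ell\le C\varepsilon b.$$
Construct $\chi_+u_+$ in the same way at the other end. Fix $\varepsilon$, depending only on $m$ and $\Lambda$, so small that $u_*=\chi_-u_-+\chi_+u_+$ has $A(u_*)\le a/2$ and $B(u_*)\le b/2$. By (3.3), $\|u_*^{(k)}\|_p\le C$.

It remains to supply the moments $a'=a-A(u_*)\in[a/2,a]$ and $b'=b-B(u_*)\in[b/2,b]$. By symmetry assume $b'\le a'$, and put $z=b'/(a'+b')\le\frac12$. Let $\phi$ be a fixed smooth even probability density supported in $[-\frac12,\frac12]$, and put
$$\psi(t)=\frac{a'+b'}{z}\,\phi\Big(\frac{t-z}{z}\Big).$$
Then $\psi$ is nonnegative and supported inside $(0,1)$, with $A(\psi)=a'$ and $B(\psi)=b'$. By (3.5),
$$\|\psi^{(k)}\|_p\le C(a'+b')z^{-\kappa}\le Ca^{1+\kappa}b^{-\kappa}\le C.$$
Take $u=u_*+\psi$. □

PROOF OF THEOREM 3.1. Put $V=f_1-f_2$. It has at least $m$ zeros, so (3.1) applies, and we may assume $[V]_X>0$. Call the intervals $[x_j,x_{j+1}]$ *gaps*. A longest gap has length at least $|X|/L$.

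Suppose $r\le1$. Rescale a longest gap to $[0,1]$, and take $f=f_1$ to its left and $f=f_2$ to its right. If $r=0$, put $f=f_2+\chi V$ on the gap, with a fixed cutoff $\chi$ decreasing from $1$ to $0$. The estimate follows from (3.1). If $r=1$, apply Lemma 3.2 to $V/(L^m[V]_X)$ and put $f(t)=f_2(t)+\int_0^t\chi V'$ on the gap. In both cases $D^rf=\chi D^rf_1+(1-\chi)D^rf_2$ there, and all assertions follow.

Now let $r=2$, and assume without loss that $\sigma=1$. Put
$$M=[f_1]_X+[f_2]_X,\qquad\bar f=\tfrac12(f_1+f_2),\qquad u_i=f_i'',\qquad\bar u=\bar f''.$$
If a function $g$ has chord slope $\delta_G$ on a gap $G=[a,b]$, then
$$A_G(g'')=\delta_G-g'(a),\qquad B_G(g'')=g'(b)-\delta_G.\tag{3.6}$$
Consequently, if $G'$ is the gap immediately to the left of $G$, the number
$$d=B_{G'}(u_i)+A_G(u_i)\tag{3.7}$$
is the same for $i=1,2$.

Call $G$ *good* if $\max_G|u_1-u_2|\le CM|G|^{\kappa-1}$. The constant in this definition will be enlarged at most twice. By (3.1), a longest gap is good.

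Let $G$ be good, and let $g_-,g_0,g_+\in\{f_1,\bar f,f_2\}$ satisfy
$$A_G(g_-'')\asymp A_G(g_0''),\qquad B_G(g_+'')\asymp B_G(g_0'').$$
Rescale $G$ to $[0,1]$, divide the three second derivatives by $CM|G|^{\kappa-1}$, and apply Lemma 3.3. Undo the scaling and integrate twice, keeping the prescribed values at the ends of $G$. By (3.6), the resulting convex function equals $g_-$ near the left end and $g_+$ near the right end. Its roughness is at most $CM$. We call this a *switch* from $g_-$ to $g_+$ through $g_0$.

We claim that if $G$ is good and has a left neighbor $G'$, then
$$G'\text{ is good,}\qquad\text{or}\qquad c_0d\le A_G(u_i)\le d\quad(i=1,2),\tag{3.8}$$
for a constant $c_0\in(0,1)$. Put $h=|G'|$.

If $h\ge|G|$, then (3.2) on $G$ bounds the $j$th derivative of $u_1-u_2$ at the common endpoint by $CMh^{\kappa-1-j}$, for $j<k$. Taylor's formula shows that $G'$ is good.

If $h<|G|$, apply (3.2) to $u_i$ on the initial subinterval of $G$ of length $h/2$. Its integral there is at most $2A_G(u_i)$. Taylor's formula now gives
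$$h\max_{G'}u_i\le C\big(A_G(u_i)+Mh^\kappa\big).\tag{3.9}$$
By (3.7), $d\le C_1(A_G(u_i)+Mh^\kappa)$ for some $C_1\ge1$. If $d\ge2C_1Mh^\kappa$, the second alternative of (3.8) holds. Otherwise (3.9) and $A_G(u_i)\le d$ show that $G'$ is good. This proves (3.8). Its mirror image holds for a right neighbor, with $B_G$ in place of $A_G$.

There are at least three gaps, since $L\ge4$. Suppose the last gap is a longest one. By (3.8), either we can switch in it from $f_1$ to $f_2$ through $f_2$, which finishes the proof, or its neighbor is good. The first gap is treated symmetrically. We may therefore assume that there is a good gap $G$ with neighbors $G'$ on the left and $G''$ on the right.

If $A_G(u_1)\ge c_0A_G(u_2)$, use $f_1$ everywhere to the left of $G$, and put $g_-=f_1$. Otherwise $G'$ is good by (3.8), and $B_{G'}(u_1)>B_{G'}(u_2)$ by (3.7). Thus $B_{G'}(\bar u)\asymp B_{G'}(u_1)$. In this case use $f_1$ to the left of $G'$, switch in $G'$ from $f_1$ to $\bar f$ through $f_1$, and put $g_-=\bar f$. In either case $A_G(g_-'')\asymp A_G(\bar u)$.

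The mirror construction defines $f$ to the right of $G$, ending with $f_2$ and possibly switching in $G''$. It supplies $g_+\in\{\bar f,f_2\}$ with $B_G(g_+'')\asymp B_G(\bar u)$. A switch in $G$ from $g_-$ to $g_+$ through $\bar f$ completes the construction. □

## 4. The general isotonic spline.

For a finite set $T=\{t_1<\dots<t_n\}\subset E$ with $n\ge K$, put
$$R_T=\inf\{R(y):\alpha(t_i)\le y_i\le\beta(t_i)\text{ for all }i\},$$
and let $R^*=\sup_TR_T$. For exact data, $\alpha=\beta$, the infimum disappears.

THEOREM 4.1. *Let $F$ be elementary, and let $E\subset[0,1]$ have at least $K$ points. Problem* (2.1) *has a solution if and only if $R^*<\infty$. Every solution $s$ satisfies*
$$L^{-1}R^*\le[s]\le CR^*.\tag{4.1}$$
*If $E$ is finite, the same statements hold with $R_E$ in place of $R^*$. If $p=2$, then on each component of $[0,1]\setminus\overline E$ the solution is a polynomial spline of degree $2m-1$ with at most countably many knots.*

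The last assertion means that $s$ is locally a polynomial of degree at most $2m-1$ off a countable, relatively closed set. It is the characterization of Wright and Wegman. We prove it separately because we do not assume strict feasibility.

LEMMA 4.2. *The last assertion of Theorem* 4.1 *holds for every solution of* (2.1) *with $p=2$, whether or not $F=\sigma D^r$ is elementary.*

PROOF. Work on an open interval $U$ which misses $\overline E$ and on which $\sigma$ is constant, say $1$. Put $u=D^rs$. We may assume $u\not\equiv0$. Choose test functions $\psi_0,\dots,\psi_{r-1}$, supported where $u>0$, with $\int t^j\psi_i=\delta_{ij}$ for $j<r$. For any test function $\phi$ on $U$, the function
$$\phi-\sum_{i<r}\Big(\int t^i\phi\Big)\psi_i$$
is the $r$th derivative of a test function $\Phi$.

If $\phi\ge0$, then $s+\varepsilon\Phi$ is a competitor for small $\varepsilon>0$. If $\phi$ is supported where $u>0$, both signs of $\varepsilon$ are allowed. The first variation therefore gives
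$$(-1)^kD^{2k}u=\mu+q,$$
where $q$ is a polynomial of degree less than $r$ (zero if $r=0$) and $\mu\ge0$ is a Radon measure carried by the zeros of $u$. Thus $s$ is locally a polynomial of degree at most $2m-1$ off the boundary of the zero set. Divide $U$ into finitely many intervals on each of which $q\ge0$ or $q<0$.

Where $q\ge0$, suppose $u$ has $2k+1$ zeros. Its divided difference on them vanishes. This difference is the integral of the one-signed measure $D^{2k}u$ against a B-spline which is positive between the extreme zeros. Hence $u$ is there a polynomial of degree less than $2k$, and so vanishes. The zero set is therefore finite or an interval.

Where $q<0$, let $a<b$ be nonisolated zeros. The first $k-1$ derivatives of $u$ vanish at both. After mollification we may test the equation with $u1_{[a,b]}$, obtaining $\int_a^b(u^{(k)})^2=\int_a^bqu$. This forces $u=0$ on $[a,b]$. So the nonisolated zeros form an interval, possibly empty or degenerate, and the other zeros are countable. □

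PROOF OF THEOREM 4.1. Fix $T$ and $y$. We show that
$$\rho(i,j)\le C\|(\rho_i,\dots,\rho_{j-L})\|_{\ell_p},\qquad j-i\ge L.\tag{4.2}$$
We may assume that the right side is finite. When $j-i>L$, the problems defining $\rho(i,j-1)$ and $\rho_{j-L}$ share $L$ nodes. Joining their minimizers by Theorem 3.1 gives
$$\rho(i,j)\le C\big(\rho(i,j-1)+\rho_{j-L}\big).$$
A bounded number of applications proves (4.2) for $j-i\le3L$.

For larger $j-i$, divide the nodes into consecutive groups $Z_1,\dots,Z_N$ of $L$ nodes, allowing the last group up to $2L-1$. Let $f_\nu$ be a minimizer for the nodes $Z_\nu\cup Z_{\nu+1}$. The case already proved bounds its roughness. For $1<\nu<N$, join $f_{\nu-1}$ to $f_\nu$ on the convex hull of $Z_\nu$. These hulls are disjoint, and each $f_\nu$ takes part in at most two joins. Each $\rho_l$ enters the bounds for at most two of the $f_\nu$. Taking $\ell_p$ norms proves (4.2).

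Conversely, an isotone interpolant of all the data restricts to a competitor for each $\rho_i$. Almost every point lies in at most $L$ windows, so $R(y)\le L\rho(y)$.

Minimizing over $y$, we find that the minimum $b_T$ of (2.1) on $T$ satisfies $L^{-1}R_T\le b_T\le CR_T$. This proves the assertions about existence and size for finite $E$.

In general put $b=\sup_Tb_T$. Every competitor on $E$ has roughness at least $b$. If $b<\infty$, the competitors on $T$ with roughness at most $b$ form a nonempty compact subset of $C^{m-1}$. These sets have the finite intersection property, and any common element solves (2.1). This proves (4.1), and Lemma 4.2 supplies the characterization. □

We next localize the estimate. Notice that a solution of (2.1) on a finite set is also the smoothest isotone interpolant of its own values.

THEOREM 4.3. *Let $F$ be elementary, $p=2$ and $E=\{t_1<\dots<t_n\}$, $n\ge K$. Let $s$ solve* (2.1)*, and compute the $\rho_l$ from $y_l=s(t_l)$. There is $\theta\in(0,1)$, depending only on $m$, such that the following hold for $1\le i<n$.*

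(a) *We have*
$$[s]^2_{[\tau_i,\tau_{i+1}]}\le C\sum_l\theta^{|l-i|}\rho_l^2.$$

(b) *Suppose $r\le1$. Let $\tilde s$ solve* (2.1) *for other bounds on the same nodes, and suppose $\tilde s(t_l)=s(t_l)$ whenever $|l-i|\le J$. Then*
$$[s-\tilde s]_{[\tau_i,\tau_{i+1}]}\le C\theta^J[s-\tilde s].$$

PROOF. For $\nu\ge0$ put $a=i-\nu L$, $b=i+1+\nu L$ and $I_\nu=[\tau_a,\tau_b]$. Introduce a left zone $[t_{a-L+1},t_a]$ if $a-L\ge1$, and a right zone $[t_b,t_{b+L-1}]$ if $b+L\le n$. Apart from endpoints, the zones lie in $I_{\nu+1}\setminus I_\nu$. Let $Y\supset I_\nu$ be the interval between them, extended to $0$ or $1$ where a zone is absent.

(a) By (4.2), there is an isotone interpolant $g$ of the $y_l$ on $I_{\nu+1}$ with
$$[g]^2_{I_{\nu+1}}\le CS_\nu,\qquad S_\nu=\sum_{|l-i|\le(\nu+1)L}\rho_l^2.$$
Use $g$ on $Y$, join it to $s$ in the zones, and keep $s$ elsewhere. Write $e_\nu=[s]^2_{I_\nu}$. Minimality of $s$ and Theorem 3.1 give
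$$e_\nu\le C(e_{\nu+1}-e_\nu+S_\nu).$$
Hence $e_\nu\le\theta_1(e_{\nu+1}+S_\nu)$, where $\theta_1=C/(C+1)$. The $e_\nu$ are bounded, so iteration gives $e_0\le\sum_\nu\theta_1^{\nu+1}S_\nu$. Interchanging the sums proves (a).

(b) Put $V=s-\tilde s$, and suppose $(\nu+1)L\le J$. Then $V$ vanishes at all nodes in $Y$ and in the zones. Use $\tilde s$ on $Y$, join it to $s$ in the zones, and keep $s$ elsewhere. Write the result as $s-\Psi$.

The function $\Psi$ vanishes at every node, equals $V$ on $Y$, and is zero beyond the zones. By the last part of Theorem 3.1, its roughness on each zone is at most $C$ times that of $V$, and $D^r\Psi$ lies between $0$ and $D^rV$. Thus $s-\Psi$ and $\tilde s+\Psi$ are competitors for their respective problems. Adding the two variational inequalities gives $\int V^{(m)}\Psi^{(m)}\le0$. By the Cauchy–Schwarz inequality on the zones,
$$[V]^2_{I_\nu}\le C\big([V]^2_{I_{\nu+1}}-[V]^2_{I_\nu}\big).$$
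Rearranging as before and iterating $\lfloor J/L\rfloor$ times proves (b). □

COROLLARY 4.4. *Let $F$ be elementary, and let $0=t_1<\dots<t_n=1$, $n\ge K$, have largest spacing $h$. Let $g$ be isotone with bounded $m$th derivative, and let $s$ be its smoothest isotone interpolant for $p=2$. Then*
$$\|s^{(j)}-g^{(j)}\|_\infty\le Ch^{m-j}\|g^{(m)}\|_\infty,\qquad0\le j<m.$$

PROOF. Since $g$ is a competitor in every window, $\rho_l^2\le Lh\|g^{(m)}\|_\infty^2$. By Theorem 4.3(a), the roughness of $s-g$ on each window is at most $Ch^{1/2}\|g^{(m)}\|_\infty$. Now apply (3.1). □

The inequality $[s]\le[g]$ alone gives only the order $h^{m-j-1/2}$. No restriction on the ratios of the spacings is needed for the improvement.

## 5. Two examples.

In two cases we put the criterion in closed form. Here $F=D$, $t_1=0$, $t_n=1$ and $y_1\le\dots\le y_n$. Write $h_i=t_{i+1}-t_i$ and $\delta_i=(y_{i+1}-y_i)/h_i$.

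THEOREM 5.1. *For $m=p=2$ and any design with $n\ge3$, the monotone cubic interpolating spline satisfies*
$$\int_0^1(s'')^2\asymp\sum_{i=1}^{n-2}\frac{(\delta_{i+1}^{3/2}-\delta_i^{3/2})^2}{y_{i+2}-y_i},$$
*where $0/0=0$.*

PROOF. By Theorem 4.1 it suffices to treat three nodes. By symmetry assume $\delta_1<\delta_2$, the case of equality being trivial. Put $\gamma=\delta_2^{3/2}-\delta_1^{3/2}$. The derivative $u$ of any competitor takes both values $\delta_1$ and $\delta_2$. Hence
$$\tfrac23\gamma\le\int u^{1/2}|u'|\le(y_3-y_1)^{1/2}\|u'\|_2,$$
which is the lower bound.

For the upper bound note that $\gamma\ge\delta_2^{1/2}(\delta_2-\delta_1)$. Take $u=\delta_1$ on the first gap, and continue it linearly with mean $\delta_2$ on the second. This gives $\rho_1^2\le4\gamma^2/(\delta_2h_2)$.

If $\delta_1>0$, we may instead take $u=\delta_2$ on the second gap. Continue it on the first as the positive part of a linear function, with mean $\delta_1$. The cost is $4(\delta_2-\delta_1)^2/h_1$ if $\delta_2\le2\delta_1$, and $\delta_2^3/(2\delta_1h_1)$ otherwise. In each case it is at most $4\gamma^2/(\delta_1h_1)$. The better of the two choices gives $\rho_1^2\le8\gamma^2/(y_3-y_1)$. □

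THEOREM 5.2. *Let $m\ge2$, $1<p\le\infty$ and $n\ge m+1$, and let the nodes have equal spacing $h$. Let $P_i$ be the polynomial of degree at most $m$ interpolating at $t_i,\dots,t_{i+m}$. With $\Delta$ the forward difference, put*
$$e_i=|\Delta^my_i|+h\max_{[t_i,t_{i+m}]}\max(0,-P_i').$$
*Then $\rho(y)\asymp h^{1/p-m}\|(e_i)\|_{\ell_p}$.*

PROOF. Rescale to $h=1$ and consider one window $I$, dropping the index. For a competitor $f$ we have $|P^{(m)}|=|\Delta^my|\le C[f]_I$. By (3.1), $|f'-P'|\le C[f]_I$. Since $f'\ge0$, it follows that $e\le C[f]_I$.

For the converse let $C_2$ be a large constant. If $\max_I|P'|\le C_2e$, all increments of the data are at most $C_2e$. Take for $f'$ a multiple of a fixed bump in each gap.

Otherwise, equivalence of norms on polynomials and Markov's inequality give, in each gap, a subinterval of fixed length on which $|P'|>cC_2e$. For large $C_2$, $P'$ is positive there, because $P'\ge-e$. Place a translate $\phi_j$ of a fixed bump of integral one in each subinterval, and take $f'=P'+e-e\sum_j\phi_j$. This has the correct integral over each gap, and is nonnegative when $C_2$ is large enough. In both cases $[f]_I\le Ce$, and Theorem 4.1 applies. □

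## 6. Shorter windows and higher derivatives.

Let $F=D^r$, and define $R_{K'}$ like $R$, but with windows of $K'$ consecutive nodes. It is known that nonnegative $r$th divided differences do not guarantee an isotone interpolant when $r\ge3$ (Kopotun and Shadrin (2003)). For $r=3$, Cibulka, Matoušek and Paták (2015) showed that no fixed number of points suffices. Part (b) below uses the same duality with nonnegative splines to give the smooth version needed here, for every $r\ge3$.

THEOREM 6.1. (a) *If $r\le2$ and $K'<K$, no inequality $\rho(y)\le CR_{K'}(y)$ holds for all data.*

(b) *If $3\le r<m$, then for every $K'$ there are equally spaced data with $R_{K'}(y)<\infty$ and $\rho(y)=\infty$. On the same nodes there is a family of data, each having a smooth interpolant with $D^rg>0$, for which $R_{K'}$ is bounded and $\rho$ is unbounded.*

PROOF. (a) Sample $\lambda t^r+t^m$ at $m+1$ nodes. For large $\lambda$, the polynomial interpolant of degree less than $m$ at any $m$ of them is isotone. Thus $R_{K'}=0$ for $K'\le m$, whereas $\rho>0$.

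The remaining case is $r=2$, $K'=4$. Sample $|t-\frac12|$ at $0,\frac14,\frac12,\frac34,1$. Either set of four consecutive points has a smooth convex interpolant. The only convex interpolant of all five is $|t-\frac12|$ itself.

(b) We use integer nodes and rescale afterward. We may assume $K'>r$. Let $N_i$ be the cardinal B-spline of degree $r-1$ supported on $[i,i+r]$. We use the following facts, for which see de Boor (1978):

- $\sum_iN_i=1$, $\int N_i=1$ and $\Delta^rf(i)=\int N_iD^rf$;
- the $N_i$ which are nonzero on an interval are linearly independent there;
- a B-spline combination has no more sign changes than its coefficients.

The function $\sum_i(-1)^iN_i$ is nonzero and changes sign under a unit shift. Let $\gamma>0$ be its maximum, attained at $z$. Then
$$S=\sum_i\big(\gamma-(-1)^i\big)N_i$$
is nonnegative and vanishes on $Z=z+2\mathbb Z$.

On the other hand, no nonzero finite combination $Q=\sum_{i=a}^bc_iN_i\ge0$ vanishes on $Z$. Suppose one did. By splitting it, we may assume that it vanishes on no subinterval of $[a,b+r]$. If it has $\nu$ zeros in $(a,b+r)$, then $Q'$ has at least $2\nu+1$ sign changes. Since $Q'$ is a combination of $b-a+2$ B-splines, $2\nu\le b-a$. But $(a,b+r)$ contains at least $(b-a+r)/2-1>(b-a)/2$ points of $Z$, a contradiction.

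For a finite set of consecutive indices, let $\mathcal C$ be the convex cone of vectors $(\int N_iu)_i$, with $u$ smooth and positive. By separation, a vector is interior to $\mathcal C$ if its scalar product with $(c_i)$ is positive whenever $\sum c_iN_i$ is nonnegative and nonzero. The preceding paragraph shows that the numbers $v_i=\sum_{x\in Z}N_i(x)$ form such a vector.

The sequence $v_i$ has period two. Hence there is $\varepsilon>0$ such that $(v_i-\varepsilon)\in\mathcal C$ for every set of $K'-r$ consecutive indices. In particular $v_i>\varepsilon$. Choose $y$ with $\Delta^ry_i=v_i-\varepsilon$. Every window of $K'$ nodes then has a smooth interpolant with positive $r$th derivative.

Now use the nodes $0,\dots,n+r$. Form $\tilde S$ from $S$ by keeping the indices $0,\dots,n$ and replacing the first and last $r$ coefficients by their absolute values. Then $\tilde S\ge S\ge0$ on $[r-1,n+1]$, and elsewhere only nonnegative coefficients contribute. On its support, $\tilde S$ equals $S$ except in two end regions of bounded length. An isotone interpolant $f$ would give
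$$0\le\int\tilde S\,D^rf=\sum_{x\in Z}\tilde S(x)-\varepsilon\int\tilde S\le C-\varepsilon(\gamma n-1).$$
This is impossible for large $n$, so $\rho(y)=\infty$.

Finally fix such an $n$, and put $y_i^\lambda=(1-\lambda)i^r+\lambda y_i$ for $0\le\lambda\le1$. By convexity, $R_{K'}(y^\lambda)$ is bounded. Suppose $y^\lambda$ has an isotone interpolant $f$, and let $Q=\sum_{i=0}^nc_iN_i\ge0$ have $c_j\ne0$. Then $Q>0$ almost everywhere on $[j,j+r]$. The continuous function $D^rf$ does not vanish identically there, because $\Delta^ry_j^\lambda>0$. Thus $\int QD^rf>0$.

It follows that the vector of differences of $y^\lambda$ is interior to $\mathcal C$. The feasible $\lambda$ therefore form an interval $[0,\lambda^*)$ with $0<\lambda^*\le1$, and each has a smooth, strictly isotone interpolant. By compactness, $\rho(y^\lambda)\to\infty$ as $\lambda\uparrow\lambda^*$. □

## 7. Concluding remarks.

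Theorems 4.1 and 6.1 show that, for constraints $D^rf\ge0$ with $r<m$, a criterion based on windows of bounded length exists exactly when $r\le2$. They also give the shortest window in each case.

Some limits should be noted. For interval data the criterion retains a minimization over the ordinates, which for finite $E$ is a finite-dimensional convex problem. We have proved Theorem 4.3(b) only for $r\le1$. The convex join uses added bumps, so its second derivative need not lie between the two given ones, and that proof does not carry over. For constraints which change between convexity and concavity we have proved the characterization in Lemma 4.2, but not the local criterion. The more general differential operators admitted by Wright and Wegman are not treated. Finally, we have made no attempt to obtain good numerical constants.

## REFERENCES

[1] Beatson, R. K. (1982). Restricted range approximation by splines and variational inequalities. *SIAM J. Numer. Anal.* **19** 372–380.

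[2] de Boor, C. (1975). How small can one make the derivatives of an interpolating function? *J. Approx. Theory* **13** 105–116.

[3] de Boor, C. (1978). *A Practical Guide to Splines.* Springer, New York.

[4] Cibulka, J., Matoušek, J. and Paták, P. (2015). Three-monotone interpolation. *Discrete Comput. Geom.* **54** 3–21.

[5] Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* **14** 616–619.

[6] DeVore, R. A. (1977). Monotone approximation by splines. *SIAM J. Math. Anal.* **8** 891–905.

[7] Drake, M. K. (2024). Finiteness principles for smooth convex functions. *Adv. Math.* **449**.

[8] Elfving, T. and Andersson, L.-E. (1988). An algorithm for computing constrained smoothing spline functions. *Numer. Math.* **52** 583–595.

[9] Favard, J. (1940). Sur l'interpolation. *J. Math. Pures Appl.* **19** 281–306.

[10] Fefferman, C., Israel, A. and Luli, G. K. (2017). Interpolation of data by smooth nonnegative functions. *Rev. Mat. Iberoam.* **33** 305–324.

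[11] Jiang, F. and Luli, G. K. (2026). Optimal $C^{1,1}$ and quasi-optimal $C^2$ monotone interpolation with curvature control. arXiv:2605.14302.

[12] Kopotun, K. and Shadrin, A. (2003). On $k$-monotone approximation by free knot splines. *SIAM J. Math. Anal.* **34** 901–924.

[13] Micchelli, C. A. and Utreras, F. I. (1988). Smoothing and interpolation in a convex subset of a Hilbert space. *SIAM J. Sci. Statist. Comput.* **9** 728–746.

[14] Shvartsman, P. (2021). Extension criteria for homogeneous Sobolev spaces of functions of one variable. *Rev. Mat. Iberoam.* **37**.

[15] Utreras, F. I. (1985). Smoothing noisy data under monotonicity constraints: existence, characterization and convergence rates. *Numer. Math.* **47** 611–625.

[16] Whitney, H. (1934). Differentiable functions defined in closed sets, I. *Trans. Amer. Math. Soc.* **36** 369–387.

[17] Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* **5** 299–308.

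[18] Wright, I. W. and Wegman, E. J. (1980). Isotonic, convex and related splines. *Ann. Statist.* **8** 1023–1035.
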